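# SHARP RATES FOR THE EFFICIENCY OF LINEAR PREDICTIONS USING AN INCORRECT COVARIANCE FUNCTION ON A BOUNDED REGION

Claude

*Autonomous unpublished manuscript*

A stationary random field with spectral density $f_0$ is observed at finitely many points of a bounded Lipschitz region $R\subset\mathbb R^d$ and is predicted using another spectral density $f_1$. Suppose $f_0$ is an elliptic symbol of order $-2s$ (for example, a Matérn density), $f_1\asymp f_0$ and $f_1/f_0=1+O(|\omega|^{-\gamma})$. For every design with fill distance $r$, the relative increase in mean square error is shown to be $O(r^{\min(2\gamma,1)})$, and the relative error in the computed mean square error to be $O(r^{\min(\gamma,1)})$, with a logarithmic factor when $\gamma=1/2$ and $\gamma=1$, respectively. The bounds are uniform over all linear functionals of the field, and the two Gaussian measures need not be equivalent. For quasi-uniform designs, the worst-case increase is at least of order $r$ whenever the covariance functions are not proportional on $R$, provided that $2s\ne d+1$, or that $d\ge2$ and $f_0$ is Matérn. In particular, a Matérn model with the wrong range has worst-case loss of exact order $n^{-1/d}$ on $n$ quasi-uniform points, unless the field is the one-dimensional Ornstein–Uhlenbeck process. If $d\ge2$ and the boundary is smooth, the best order for this model among designs that fill $R$ is $n^{-1/(d-1)}$.

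*Key words and phrases.* Kriging, fixed-domain asymptotics, boundary effects, Kullback divergence, design of spatial experiments.

## 1. Introduction

Consider a random field $z(\cdot)$ with mean 0 on a bounded region $R\subset\mathbb R^d$, observed without error on a finite set $X\subset R$. Its covariance function is $K_0$, but linear predictors and their mean square errors are computed from another covariance function $K_1$. The predictors then lose efficiency, and their mean square errors are misstated. This paper finds the rates at which both effects disappear, uniformly over all linear functionals of the field, as $X$ fills $R$.

Stein (1990a) proved that both effects vanish if $K_0$ and $K_1$ are *compatible*, meaning that the corresponding zero-mean Gaussian measures are equivalent. Theorem 1 of Stein (1990b) bounds them by means of $M-M_n$, twice the part of the symmetrized Kullback divergence that the observations miss. That paper evaluates the bound on $[0,1]$ for the spectral density $(\kappa^2+\omega^2)^{-p}$, with $p$ an integer and $\kappa$ misspecified. When the process and its $p-1$ derivatives are observed with gaps $O(n^{-1})$, the loss of efficiency is $O(n^{-\min(3,2p)})$.

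The closest later work is Stein (1999), which obtains rates by bounding the share of a prediction error variance that is due to low frequencies. It treats infinite lattices in $\mathbb R^d$ and unevenly spaced observations on an interval. Kirchner and Bolin (2022) give necessary and sufficient conditions for uniform asymptotic optimality on compact metric spaces, but no rates. Tuo and Wang (2020) bound the size of the prediction error for scattered designs, which does not determine its ratio to the optimal error. I know of no earlier rates for uniform efficiency with scattered observations in a bounded region of dimension two or more.

Such rates are obtained here on every bounded Lipschitz region, for every design and every real smoothness. One spectral density must satisfy the symbol estimates (4.1), and the ratio of the two must approach 1 at a power rate. Compatibility and derivative observations are not needed (Theorem 1).

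The rates are limited by the boundary. For quasi-uniform designs, the worst-case loss is at least of the order of the spacing, however well the spectral densities agree at high frequencies, unless the covariance functions are proportional on $R$ (Theorem 2). This lower bound needs a further condition when the smoothness is that of the exponential covariance. Under that condition, both upper bounds are attained when $f_1/f_0-1$ has constant sign and exact power order, apart from two critical exponents (Theorem 3). Section 5 shows that concentrating observations near the boundary improves the rate, and finds the best order for Matérn fields on smooth regions with $d\ge2$.

Several ideas are borrowed. The reduction to the spectrum of the prediction error follows Stein (1999). Lemma 4 adapts the variational method by which Savaré (1998) gains half a derivative on Lipschitz domains; see also Borthagaray and Nochetto (2023). In surface spline interpolation, the limitation imposed by the boundary and its removal by extra points are known from Johnson (1998, 2000, 2001). For related work on superconvergence and saturation of kernel interpolation, see Schaback (2018), Karvonen, Santin and Wenzel (2025) and Wenzel (2026). Those papers concern interpolation errors for a given function, not the comparison of two covariance functions.

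## 2. General results

Let $H$ be the real Hilbert space generated by $z(x)$, $x\in R$, under $K_0$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Write $E_i$ for expectation under $K_i$, and assume

$$c_0^{-1}\le E_1h^2/E_0h^2\le c_0,\qquad 0\ne h\in H. \tag{2.1}$$

Let $N\subset H$ be the finite-dimensional span of the observations, and let $e_i(h)$ be the error of the best linear predictor of $h$ under $K_i$. Put

$$a(h)=\frac{E_0e_1(h)^2}{E_0e_0(h)^2}-1,\qquad b(h)=\frac{E_1e_0(h)^2}{E_0e_0(h)^2}-1,$$

both being 0 for $h\in N$. Define $\tilde a$ and $\tilde b$ by exchanging the two indices. Thus $a$ is the loss of efficiency, while $b$ and $\tilde b$ measure the misstatement of mean square errors. Set $\bar a=\sup_h a(h)$ and $\bar b=\sup_h|b(h)|$.

Let $P$ be the orthogonal projection onto $N$ and let $Q=I-P$. Define the self-adjoint operators $T$ and $D=T-I$ by $(Th,h')=E_1hh'$. Throughout, $c$ and $C$ are positive constants that do not depend on the observations, and $\asymp$ means that a ratio lies between two such constants. The following facts about projection with the wrong inner product are elementary; compare Cleveland (1971) and Kirchner and Bolin (2022).

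**LEMMA 1.** *Under (2.1), the following hold.*

(i) $\bar a\asymp\|QDP\|^2$ *and* $\bar b=\|QDQ\|$.

(ii) $\tilde a(h)\asymp a(h)$ *and* $|\tilde b(h)|\le C\{a(h)+|b(h)|\}$.

(iii) *If $D$ or $-D$ is nonnegative, then $\bar a\le C\bar b$.*

PROOF. We have $e_0(h)=Qh$ and $e_1(h)=Qh-y$, where $y\in N$ solves $PT(Qh-y)=0$. Hence $y=(PTP)^{-1}PDQh$, where the inverse is taken on $N$ and has spectrum in $[c_0^{-1},c_0]$. Since $a(h)=\|y\|^2/\|Qh\|^2$ and $b(h)=(DQh,Qh)/\|Qh\|^2$, part (i) follows.

Next, $\tilde a(h)=E_1y^2/E_1e_1(h)^2$, and (2.1) gives $E_1e_1(h)^2\asymp E_0e_0(h)^2$. Together with the identity $(1+b)(1+\tilde b)=(1+a)(1+\tilde a)$, this proves (ii). In case (iii), $\|QDP\|^2\le\|QD^2Q\|\le\|D\|\,\|QDQ\|$. □

## 3. Distances between equivalent Gaussian measures

Suppose $K_0$ and $K_1$ are compatible. Let $T_N$ be the compression of $T$ to $N$, and put $M_N=\operatorname{tr}(T_N+T_N^{-1}-2I)$. This is the quantity $M_n$ of Stein (1990b), twice the symmetrized Kullback divergence between the Gaussian laws of the observations. Let $M$ be its limit along an increasing sequence of subspaces with dense union.

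**LEMMA 2.** $M-M_N\asymp\|DQ\|_{\rm HS}^2$, *where HS denotes the Hilbert–Schmidt norm.*

PROOF. For a finite-dimensional $N'\supset N$, partition $T_{N'}$ into blocks $T_{jk}$ with $T_{11}=T_N$. Let $S=T_{22}-T_{21}T_{11}^{-1}T_{12}$. Block inversion gives

$$M_{N'}-M_N=\operatorname{tr}\{S^{-1}(S-I)^2\}+\operatorname{tr}(T_{21}T_{11}^{-1}T_{12})+\operatorname{tr}(S^{-1}T_{21}T_{11}^{-2}T_{12}).$$

The spectra of $T_{11}$ and $S$ lie in $[c_0^{-1},c_0]$, and $\|S-T_{22}\|_{\rm HS}\le C\|T_{12}\|_{\rm HS}$. The right side is therefore comparable to $\|T_{12}\|_{\rm HS}^2+\|T_{22}-I\|_{\rm HS}^2$. Let $N'$ increase to $H$. □

Thus Theorem 1 of Stein (1990b) amounts to replacing the operator norms in Lemma 1 by a Hilbert–Schmidt norm. Estimating the operator norms directly removes the need for compatibility and gives the correct rates.

## 4. Explicit bounds

The results are stated in Section 4.1 and reduced in Section 4.2 to an estimate for the spectrum of a prediction error. Upper bounds are proved in Section 4.3 and lower bounds in Section 4.4.

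### 4.1. Main results

Let $R$ be the closure of a bounded connected Lipschitz domain $\Omega$, and let $\rho(x)=\operatorname{dist}(x,\mathbb R^d\setminus\Omega)$. Let $K_i(x)=\int e^{i\omega\cdot x}f_i(\omega)\,d\omega$ with $f_i$ even, and write $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$. From now on we assume that $f_0$ is smooth and that, for some real $s>d/2$ and all multi-indices $\alpha$,

$$f_0(\omega)\asymp\langle\omega\rangle^{-2s},\qquad |\partial^\alpha f_0(\omega)|\le C_\alpha\langle\omega\rangle^{-2s-|\alpha|},\qquad f_1\asymp f_0. \tag{4.1}$$

No smoothness is required of $f_1$. Put $\nu=s-d/2$. The Matérn densities $\phi(\kappa^2+|\omega|^2)^{-s}$ satisfy the conditions on $f_0$. For the upper bounds we also assume that, for some $\gamma>0$,

$$|f_1(\omega)/f_0(\omega)-1|\le C\langle\omega\rangle^{-\gamma}. \tag{4.2}$$

A *design* is a nonempty finite set $X\subset R$. A subscript $X$ refers to the observations $z(x)$, $x\in X$. Define

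$$r_X(t)=\sup\{\operatorname{dist}(x,X):x\in R,\ \rho(x)\le t\},$$

and let $r=\sup_t r_X(t)$ be the *fill distance*. The resolution of the design near the boundary is measured by

$$\Delta=\left(\int_0^\infty\min\{1,r_X(t)/t\}^s\,t^{-1/2}\,dt\right)^2 .$$

Since $s>1/2$, and $r_X(t)=r$ for $t\ge\operatorname{diam}R$, we have $cr^{2s}\le\Delta\le Cr$. Put

$$\varepsilon_\beta(X)=r^\beta+\Delta\quad(\beta\ne1),\qquad \varepsilon_1(X)=r+\Delta\log(2+1/r).$$

**THEOREM 1.** *Under (4.1) and (4.2), every design satisfies*

$$\bar a_X\le C\varepsilon_{2\gamma}(X),\qquad \bar b_X\le C\varepsilon_\gamma(X).$$

*In particular, $\bar a_X\le Cr^{\min(2\gamma,1)}$ if $\gamma\ne1/2$, and $\bar b_X\le Cr^{\min(\gamma,1)}$ if $\gamma\ne1$. At the excluded exponents the bound is $Cr\log(2+1/r)$. The same bounds hold if further linear functionals of the field are observed.*

By Lemma 1(ii), these bounds also hold for $\tilde a$ and $\tilde b$. For the same reason, it does not matter whether the smooth density is the true one or the presumed one.

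Call a family of designs *quasi-uniform* if distinct points are at least $q=r/C$ apart, with $C$ fixed. The number of points is then of order $r^{-d}$. The lower bounds use the condition

$$\text{either }\nu\ne\tfrac12,\quad\text{or }d\ge2\text{ and }f_0\text{ is Matérn}. \tag{4.3}$$

**THEOREM 2.** *Assume (4.1) and (4.3), and suppose $K_1$ is not a constant multiple of $K_0$ on $R-R$. Then $\bar a_X\ge cr$ for quasi-uniform designs with $r$ sufficiently small.*

Some condition like (4.3) is necessary. For $d=1$ and $\nu=1/2$, Section 5 of Stein (1990b) gives the order $r^2$ when both endpoints are observed.

**THEOREM 3.** *Assume (4.1) and (4.3). Suppose $f_1/f_0-1$ has constant sign and $|f_1/f_0-1|\asymp\langle\omega\rangle^{-\gamma}$. Then, for quasi-uniform designs with $r$ sufficiently small,*

$$\bar a_X\asymp r^{\min(2\gamma,1)}\quad(\gamma\ne\tfrac12),\qquad \bar b_X\asymp r^{\min(\gamma,1)}\quad(\gamma\ne1).$$

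These lower bounds concern the worst predictand, which may depend on the design. I have not determined whether the logarithm is needed at the two critical exponents.

The method also evaluates the divergence of Section 3.

**PROPOSITION 1.** *Under (4.1) and (4.2) with $\gamma>d/2$, the covariance functions are compatible and*

$$M-M_X\le Cr^{\min(2\gamma-d,1)},$$

*with an extra factor $\log(2+1/r)$ if $2\gamma=d+1$. If the hypotheses of Theorem 2 also hold, then $M-M_X\ge cr$.*

### 4.2. General approach

Let $H^m$ be the Sobolev space on $\mathbb R^d$ and let $H^\infty=\bigcap_mH^m$. Write $\|\cdot\|_2$ and $\|\cdot\|_{2,U}$ for the norms of $L^2(\mathbb R^d)$ and $L^2(U)$. With $\hat g(\omega)=\int e^{-i\omega\cdot x}g(x)\,dx$, give the real distributions in $H^{-s}$ the inner product

$$(g,g')=\int\hat g\,\overline{\hat g'}\,f_0\,d\omega .$$

Its norm is equivalent to that of $H^{-s}$. Also $(g,\delta_x)=K_0*g(x)$ and $\|K_0*g\|_{H^s}\asymp\|g\|$.

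Identifying $z(x)$ with $\delta_x$ identifies $H$ with the closed span of the $\delta_x$, $x\in R$. Elements of $H$ are supported in $R$. Every integrable function $w$ supported in $R$ belongs to $H$, being the Bochner integral $\int w(x)\delta_x\,dx$, and $C_c^\infty(\Omega)$ is dense in $H$. Let $\Pi$ be the orthogonal projection of $H^{-s}$ onto $H$. Then $De=\Pi g$, where $\hat g=(f_1/f_0-1)\hat e$.

Call $e\in H$ a *unit error* if $\|e\|=1$ and $e\perp N_X$. Its spectrum is the probability measure $d\mu_e=|\hat e|^2f_0\,d\omega$. Taking suprema over unit errors, we have

$$\|DQ\|^2\le\sup_e\int(f_1/f_0-1)^2d\mu_e,\qquad \|QDQ\|\le\sup_e\int|f_1/f_0-1|\,d\mu_e. \tag{4.4}$$

Define $G(g)=(\|g\|\,\|g\|_{H^{1-s}})^{1/2}$.

**PROPOSITION 2.** *Under (4.1), for every design, every unit error $e$ and every $g\in H^\infty$,*

$$|(e,g)|\le C\{r^s\|g\|_2+\Delta^{1/2}G(g)\}. \tag{4.5}$$

*Moreover, for $L\ge1$ and $\beta>0$,*

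$$\mu_e\{|\omega|\le L\}\le C\{(rL)^{2s}+\Delta L\},\qquad \int\langle\omega\rangle^{-\beta}d\mu_e\le C_\beta\,\varepsilon_\beta(X). \tag{4.6}$$

Theorem 1 follows from Lemma 1, (4.4) and (4.6). Adding observations only reduces the set of unit errors.

The difficulty in (4.5) is that $\Pi g$ is singular at the boundary even when $g$ is smooth. We show that it is half a derivative smoother than a general element of $H$, which gives the upper bounds. We then show that it can be no smoother than that, which gives the lower bounds.

### 4.3. Proofs of the upper bounds

Fix a smooth even probability density $\eta$ supported in the open unit ball, and let $\eta_t=t^{-d}\eta(\cdot/t)$. For $0<t\le1$ and $L>0$, put

$$|w|_t^2=\int\langle t\omega\rangle^{-2s}|\hat w|^2d\omega,\qquad F_w(L)=\int_{|\omega|>L}|\hat w|^2f_0\,d\omega .$$

Then

$$\|\eta_t*w\|_2\le C|w|_t\le Ct^{-s}\|w\|. \tag{4.7}$$

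We use the following standard estimate [E. M. Stein (1993), Chapter VI, Section 4]. If $|\partial^\alpha p(\omega)|\le C_\alpha\langle\omega\rangle^{m-|\alpha|}$ for all $\alpha$, then the inverse Fourier transform $\check p$ is smooth away from 0, and

$$|\partial^\alpha\check p(x)|\le C_\alpha|x|^{-d-m-|\alpha|}\quad\text{whenever }d+m+|\alpha|>0. \tag{4.8}$$

The first lemma constructs operators that push a distribution into the interior at little cost in norm.

**LEMMA 3.** *There are $t_0\in(0,1]$ and linear maps $S_t$, $0<t\le t_0$, such that, with $W_tw=\eta_t*S_tw$, the following hold.*

(i) *$W_tw$ is smooth, and its value at $x$ depends only on $w$ in the ball $B(x,C_0t)$. If $w\in H$, then $W_tw$ is supported in $\{\rho\ge t\}$.*

(ii) $\|S_tw\|^2\le(1+Ct)\|w\|^2$.

(iii) $\|W_tw-w\|_{H^{m-1}}\le C_mt\|w\|_{H^m}$ *for every real $m$, and* $\|W_tw\|_2\le C|w|_t$.

PROOF. Cover $\partial R$ by finitely many Lipschitz charts $U_j$. In each, choose a long inward vertical vector $y_j$ such that $x+u(y_j+y)\in R$ for $x\in R\cap U_j$, $|y|\le3$ and small $u\ge0$. Take nonnegative $\chi_j\in C_c^\infty(U_j)$ with sum 1 near $\partial R$, and set $V=\sum\chi_jy_j$.

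For $x\in R$ near $\partial R$, taking the steps $t\chi_j(x)(y_j+y)$ in succession shows that $B(x+tV(x),3t)\subset R$ for small $t$. The flow of $V$ satisfies $\Phi_t(x)=x+tV(x)+O(t^2)$. Hence $\rho(\Phi_t(x))\ge2t$ for all $x\in R$ and small $t$. Let $S_tw$ be the push-forward of $w$ under $\Phi_t$. Then (i) holds.

The maps $S_t$ are uniformly bounded on each $H^m$, and $\partial_tS_tw=-\operatorname{div}(VS_tw)$. This gives the first assertion of (iii). For the second, split $w$ at frequency $1/t$. Use the $L^2$ bound for $S_t$ on the low part, and the $H^{-s}$ bound and (4.7) on the high part.

For real $w\in C_c^\infty$, symmetrizing in the two frequencies gives

$$2(\operatorname{div}(Vw),w)=(2\pi)^{-d}\iint i\hat V(\xi-\xi')\cdot\{\xi f_0(\xi)-\xi'f_0(\xi')\}\,\hat w(\xi')\overline{\hat w(\xi)}\,d\xi\,d\xi'.$$

The derivative of $\omega f_0(\omega)$ is $O(\langle\omega\rangle^{-2s})$. By the mean value theorem and Peetre's inequality, the term in braces has modulus at most

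$$C\langle\xi-\xi'\rangle^{2s+1}\{f_0(\xi)f_0(\xi')\}^{1/2}.$$

Since $\hat V$ decreases rapidly, Young's inequality bounds the double integral by $C\|w\|^2$. Thus $\partial_t\|S_tw\|^2\le C\|S_tw\|^2$, and (ii) follows by integration and density. □

**LEMMA 4.** *Let $g\in H^\infty$, $v=\Pi g$, $\sigma=g-v$ and $G=G(g)$. Then $\|v-W_tv\|\le Ct^{1/2}G$ for $t\le t_0$. For $w=v$ and for $w=\sigma$,*

$$F_w(L)\le CG^2/L\quad(L>0),\qquad |w|_t\le Ct^{1/2-s}G\quad(0<t\le1).$$

PROOF. Since $W_tv-v\in H$, we have $(v,W_tv-v)=(g,W_tv-v)$. Therefore

$$\|W_tv-v\|^2+\{\|S_tv\|^2-\|W_tv\|^2\}=\|S_tv\|^2-\|v\|^2-2(g,W_tv-v).$$

By Lemma 3, the right side is at most $Ct\|v\|^2+Ct\|g\|_{H^{1-s}}\|v\|\le CtG^2$.

Now $|\hat\eta|\le1$ and $\sup_{|\xi|\ge1}|\hat\eta(\xi)|<1$. So the term in braces is at least $cF_{S_tv}(1/t)$, which is at least $cF_{W_tv}(1/t)$. This proves the first assertion and, by the triangle inequality, $F_v(1/t)\le CtG^2$. For $L<1/t_0$, use $\|v\|^2\le CG^2$.

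The Cauchy–Schwarz inequality gives $F_g(L)\le CG^2/L$, so the same bound holds for $\sigma$. Finally,

$$\langle t\omega\rangle^{-2s}\le Cf_0(\omega)\min(\langle\omega\rangle,1/t)^{2s}.$$

Summing over dyadic shells and using $2s>1$ gives the bound on $|w|_t$. □

**LEMMA 5.** *If $\sigma\in H^{-s}$ is orthogonal to $H$, then $\|\sigma\|_{2,\{\rho>t\}}\le C|\sigma|_t$ for $0<t\le1$.*

PROOF. The hypothesis says that $K_0*\sigma=0$ on $R$. Let $\hat J=1/\hat K_0$, which is a symbol of order $2s$. Choose a smooth $\chi$ supported in the unit ball and equal to 1 near 0, and put $J_t=\{1-\chi(\cdot/t)\}J$. By (4.8), $\|\partial^\alpha J_t\|_{L^1}\le C_\alpha t^{-2s-|\alpha|}$. Hence $|\hat J_t(\omega)|\le Ct^{-2s}\langle t\omega\rangle^{-s}$.

Fix an integer $k\ge s$. The distribution $\Theta=(J-J_t)*(\delta_0-\eta_t)^{*k}$ is supported in $B(0,(k+1)t)$. On $\{\rho>(k+1)t\}$ we therefore have $\sigma=\sigma-\Theta*K_0*\sigma$. The right side is obtained from $\sigma$ by the Fourier multiplier

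$$1-\{1-\hat\eta(t\omega)\}^k+\{1-\hat\eta(t\omega)\}^k\hat J_t(\omega)\hat K_0(\omega).$$

We have $|1-\hat\eta(\xi)|\le C\min(1,|\xi|^2)$ and $\hat K_0(\omega)\le C|\omega|^{-2s}$, and $\hat\eta$ decreases rapidly. So the multiplier is $O(\langle t\omega\rangle^{-s})$. Apply Plancherel's theorem and replace $t$ by $t/(k+1)$. □

The next lemma is an interior form of a standard inequality for functions with scattered zeros [Narcowich, Ward and Wendland (2005)].

**LEMMA 6.** *There is $\epsilon_0\in(0,1)$ with the following property. Suppose $u\in H^s$ vanishes on $X$, and every point within $\ell/\epsilon_0$ of a measurable set $U$ is within $\ell$ of $X$. Then $\|u\|_{2,U}\le C\ell^s\|u\|_{H^s}$.*

PROOF. Tile space by cubes of diameter $\ell/\epsilon_0$, and rescale to unit size a cube that meets $U$. The Bramble–Hilbert lemma [Dupont and Scott (1980)] and Sobolev embedding give a polynomial $p$ of degree less than $s$ with $\sup|u-p|\le C[u]_s$. Here $[u]_s$ is the Sobolev–Slobodeckij seminorm on the cube.

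The zeros of $u$ are $C\epsilon_0$-dense in the cube. For small $\epsilon_0$, Markov's inequality shows that $\sup|p|$ is at most twice the maximum of $|p|$ over these zeros. Thus $\sup|u|\le C[u]_s$. Scale back and sum the squares over the cubes. □

PROOF OF PROPOSITION 2. The function $u=K_0*e$ vanishes on $X$, and $\|u\|_{H^s}\le C$. We construct a linear functional $\mathcal L$ such that, for $g\in H^\infty$,

$$|\mathcal L(g)|\le Cr^s\|g\|_2,\qquad |(e,g)-\mathcal L(g)|\le C\Delta^{1/2}G(g). \tag{4.9}$$

If $r_X(4t)>\epsilon_0t$, then integrating over $[4t,8t]$ in the definition of $\Delta$ gives $t<C_1\Delta$. So, with $\tau=C_1\Delta$, we have $r_X(4t)\le\epsilon_0t$ for all $t\ge\tau$. If $\tau>t_0$, then (4.9) holds with $\mathcal L=0$. Suppose $\tau\le t_0$.

Let $t_j=2^j\tau$ and $U_j=\{t_j\le\rho<2t_j\}$ for $j\ge0$, keeping only the nonempty layers. By Lemma 6,

$$\|u\|_{2,U_j}\le Cr_X(4t_j)^s\le Ct_j^s. \tag{4.10}$$

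Lemma 6 also gives $\|u\|_{2,\{\rho\ge2r/\epsilon_0\}}\le Cr^s$. Summing (4.10) over $t_j<2r/\epsilon_0$, we obtain $\|u\|_{2,\{\rho\ge\tau\}}\le Cr^s$. Hence

$$\mathcal L(g)=\int_{\rho\ge\tau}u\,W_\tau g$$

satisfies the first inequality of (4.9).

Let $v$, $\sigma$ and $G$ be as in Lemma 4. Since $(e,g)=(e,v)$ and $W_\tau v$ is supported in $\{\rho\ge\tau\}$,

$$(e,g)-\mathcal L(g)=(e,v-W_\tau v)-\sum_j\int_{U_j}u\,W_\tau\sigma .$$

The first term is $O(\tau^{1/2}G)$. For the others, we claim that

$$\|W_\tau\sigma\|_{2,U_j}\le Ct_j^{1/2-s}G .$$

For $t_j\le4C_0\tau$, this follows from Lemmas 3(iii) and 4. For larger $t_j$, the values of $W_\tau\sigma$ on $U_j$ depend only on $\sigma$ in $\{\rho>t_j/2\}$. The claim then follows from Lemmas 4 and 5 and the $L^2$ boundedness of $W_\tau$.

By (4.10) and the monotonicity of $r_X(\cdot)$, the sum over the layers is at most

$$CG\sum_jr_X(4t_j)^st_j^{1/2-s}\le CG\sum_j\int_{4t_j}^{8t_j}\min\{1,r_X(t)/t\}^st^{-1/2}dt\le CG\Delta^{1/2}.$$

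This proves (4.9), and hence (4.5).

Now take $\hat g=\hat e\,1_{\{|\omega|\le L\}}$ and write $\mu=\mu_e\{|\omega|\le L\}$. Then $(e,g)=\mu$, $\|g\|_2\le CL^s\mu^{1/2}$ and $G(g)\le C(L\mu)^{1/2}$. So (4.5) gives the first bound in (4.6). For $\beta<2s$, it follows that

$$\int\langle\omega\rangle^{-\beta}d\mu_e\le Cr^\beta+C\sum_{1\le2^j\le1/r}2^{-j\beta}\{(2^jr)^{2s}+2^j\Delta\}\le C\varepsilon_\beta(X),$$

where $\Delta\le Cr$ is used when $\beta<1$.

For $\beta\ge2s$, let $g\in L^2$ have compactly supported Fourier transform. Split it into pieces $g_j$ with frequencies $2^j\le\langle\omega\rangle<2^{j+1}$. Then

$$\sum_jG(g_j)\le C\sum_j2^{j(1/2-s)}\|g\|_2\le C\|g\|_2 .$$

Apply the first inequality of (4.9) to $g$ and the second to each $g_j$. Since $r^{2s}\le C\Delta$, this gives $|\int ug|\le C\Delta^{1/2}\|g\|_2$. Consequently

$$\int\langle\omega\rangle^{-2s}d\mu_e\asymp\|u\|_2^2\le C\Delta,$$

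which completes the proof. □

PROOF OF PROPOSITION 1. If $(e_j)$ is an orthonormal basis of $QH$, then

$$\|DQ\|_{\rm HS}^2\le C\int\langle\omega\rangle^{-2\gamma}f_0(\omega)\sum_j|\hat e_j(\omega)|^2d\omega .$$

Take $\chi\in C_c^\infty$ equal to 1 near $R$. Up to sign, the real and imaginary parts of $\hat e(\omega)$ have the form $(e,g)$, where $K_0*g$ is $\chi(x)\cos(\omega\cdot x)$ or $\chi(x)\sin(\omega\cdot x)$. These functions $g$ satisfy $\|g\|_{H^m}\le C\langle\omega\rangle^{m+2s}$ for $m=-s,\,1-s,\,0$. Parseval's identity, (4.5) and the trivial bound $|(e,g)|\le\|g\|$ give

$$f_0(\omega)\sum_j|\hat e_j(\omega)|^2\le C\min\{1,r\langle\omega\rangle\}.$$

Using only the trivial bound, the same calculation with $Q=I$ shows that $D$ is Hilbert–Schmidt. Compatibility follows from the Feldman–Hájek theorem. Integration and Lemma 2 now give the upper bound. The lower bound follows from Lemmas 1 and 2 and Theorem 2. □

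### 4.4. Proofs of the lower bounds

The main step is to show that $T$ creates a boundary singularity of the full strength allowed by Lemma 4. The argument is a weak form of a Rellich–Pohozaev identity and needs no boundary expansion.

**LEMMA 7.** *Assume (4.1), and suppose $K_1$ is not a constant multiple of $K_0$ on $R-R$. Then there is $\varphi\in C_c^\infty(\Omega)$ such that $v=T\varphi$ satisfies*

$$\|\eta_t*v\|_2\asymp t^{1/2-s}\quad\text{for all small }t. \tag{4.11}$$

PROOF. We first show that $\partial_jT\varphi\ne T\partial_j\varphi$ for some $j$ and some $\varphi\in C_c^\infty(\Omega)$. Suppose not. For $\zeta\in\mathbb C^d$, the map $\varphi\mapsto\widehat{T\varphi}(\zeta)$ is then a distribution $k$ on $\Omega$ satisfying $\partial_jk=-i\zeta_jk$ for all $j$. Since $\Omega$ is connected, $\widehat{T\varphi}(\zeta)=p(\zeta)\hat\varphi(\zeta)$ for a number $p(\zeta)$ that does not depend on $\varphi$.

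The function $p$ is entire, because locally it is a quotient of entire functions with nonvanishing denominator. Moreover, $w\mapsto\hat w(\zeta)$ is a nonzero bounded functional on the complexification of $H$. By density it is an eigenvector of the transpose of $T$, with eigenvalue $p(\zeta)$. Hence $|p|\le\|T\|$. By Liouville's theorem $p$ is constant, so $T$ is a multiple of $I$, contrary to the hypothesis.

Fix such $j$ and $\varphi$, and define $g\in H^\infty$ by $\hat g=\hat\varphi f_1/f_0$. Then $v=\Pi g$ and $T\partial_j\varphi=\Pi\partial_jg$. Choose $g'\in H^\infty$ with

$$\lambda=(\partial_jv-\Pi\partial_jg,\ g')\ne0,$$

the pairing being given by the usual Fourier integral. Put $v'=\Pi g'$, $\sigma=g-v$ and $\sigma'=g'-v'$. Let $\nabla_t$ be the difference quotient with step $t$ in the $j$th coordinate. Then

$$\lambda=\lim_{t\to0}\{(\nabla_tv,g')-(\nabla_tg,v')\}=\lim_{t\to0}\{(\nabla_tv,\sigma')-(\nabla_t\sigma,v')\}.$$

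By Lemma 3(i), $\nabla_tW_tv$ and $\nabla_t^*W_tv'$ belong to $H$, so they are orthogonal to $\sigma$ and $\sigma'$. By Lemma 4,

$$\|v'-W_tv'\|\le Ct^{1/2},\qquad \|\nabla_t^*\sigma'\|^2\le\int_0^{2/t}2LF_{\sigma'}(L)\,dL\le C/t .$$

Therefore

$$|(\nabla_tv,\sigma')|=|(v-W_tv,\nabla_t^*\sigma')|\le Ct^{-1/2}\|v-W_tv\|$$

and

$$|(\nabla_t\sigma,v')|=|(\nabla_t\sigma,v'-W_tv')|\le Ct^{1/2}\|\nabla_tv\|+o(1).$$

Split $v$ at a frequency $L\ge1$. By Lemma 4, the low part has $H^{1-s}$ norm at most $CL^{1/2}$. So both $\|v-W_tv\|$ and $t\|\nabla_tv\|$ are at most $C\{tL^{1/2}+F_v(L)^{1/2}\}$. Taking $t=\theta/L$, with $\theta>0$ fixed and $L\to\infty$, we get

$$|\lambda|\le C\theta^{1/2}+C\theta^{-1/2}\{LF_v(L)\}^{1/2}+o(1),$$

where $C$ does not depend on $\theta$. A small choice of $\theta$ shows that $\liminf LF_v(L)>0$.

Since also $F_v(L)\le C/L$, there is a constant $\Lambda$ with $F_v(L)-F_v(\Lambda L)\ge c/L$ for large $L$. Take $t=1/(\Lambda L)$ and note that $\hat\eta\ge1/2$ on the unit ball. This gives the lower bound in (4.11). The upper bound follows from (4.7) and Lemma 4. □

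For this $\varphi$, Lemma 6 shows that $|(e,\varphi)|=|\int(K_0*e)\varphi|\le Cr^s$ for every unit error $e$ when $r$ is small. That is,

$$\|Q\varphi\|\le Cr^s. \tag{4.12}$$

We also use the following identity. If the points of $X$ are at least $q$ apart and $t\le q/2$, then

$$\Big\|\eta_t*\sum_xc_x\delta_x\Big\|_2^2=t^{-d}\|\eta\|_2^2\sum_xc_x^2. \tag{4.13}$$

PROOF OF THEOREM 2. Take $\varphi$ and $v$ from Lemma 7. Since $QDP=QTP$,

$$\|QDP\|\,\|\varphi\|\ge\|Qv\|-\|T\|\,\|Q\varphi\| .$$

By Lemma 1, (4.12) and $s>1/2$, it suffices to prove $\|Qv\|^2\ge cq$. Suppose instead that $\|Qv\|^2/q\to0$ along a sequence of designs with $q\to0$.

Write $Pv=\sum c_x\delta_x$ and $S^2=\sum c_x^2$. For each fixed $\theta\in(0,1/2]$, apply (4.7), (4.11) and (4.13) with $t=\theta q$. They give

$$c-o(1)\le(\theta q)^{\nu-1/2}S\le C+o(1), \tag{4.14}$$

with $c$ and $C$ independent of $\theta$. If $\nu\ne1/2$, comparing $\theta=1/2$ with a sufficiently small $\theta$ gives a contradiction.

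In the remaining case, $d\ge2$ and $K_0(x)=K_0(0)e^{-\kappa|x|}$, and (4.14) says that $\liminf S>0$. There is a truncated open cone $\Gamma\subset B(0,1)$ with vertex 0 such that, for each $x\in R$, some rotation $O_x$ satisfies $x+O_x\Gamma\subset R$. Because $d\ge2$, the function $|y|$ is not a polynomial on $\Gamma$. Hence there is a finitely supported signed measure $\psi$ on $\Gamma$ that annihilates polynomials of degree less than $k=d+2$ and has $\int|y|\,d\psi=1$.

Let $t=\theta q$ with $\theta\le1/4$, and let $\psi_x\in H$ be the image of $\psi$ under $y\mapsto x+tO_xy$. Taylor's theorem gives

$$(\psi_x,\delta_x)=-K_0(0)\kappa t+O(t^2),\qquad\|\psi_x\|^2\le Ct,$$

and, for distinct $x,x'\in X$,

$$|(\psi_x,\delta_{x'})|+|(\psi_x,\psi_{x'})|\le Ct^k|x-x'|^{1-k}.$$

By separation, the last bound sums over $x'$ to at most $Ct\theta^{k-1}$. Fix $\theta$ small and put $\Psi=\sum c_x\psi_x$. Schur's test gives

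$$|(\Psi,Pv)|\ge ctS^2,\qquad\|\Psi\|\le Ct^{1/2}S .$$

On the other hand, $K_1*\varphi$ is smooth and $X$ has $O(q^{-d})$ points, so

$$|(\Psi,v)|=\Big|\int K_1*\varphi\,d\Psi\Big|\le Ct^kq^{-d/2}S .$$

Combining these bounds gives $S\le Ct^{-1/2}\|Qv\|+Ct^{k-1}q^{-d/2}\to0$, a contradiction. □

PROOF OF THEOREM 3. The upper bounds are in Theorem 1. If $K_1$ were a multiple of $K_0$ on $R-R$, then $\bar b_X\to0$ would force the multiple to be 1. This is impossible because $K_1(0)\ne K_0(0)$. So Theorem 2 and Lemma 1(iii) give $\bar a_X\ge cr$ and $\bar b_X\ge cr$. It remains to prove that $\bar b_X\ge cr^\gamma$, and that $\bar a_X\ge cr^{2\gamma}$ when $\gamma<1/2$.

For the first, note that $\Omega$ contains more than $|X|$ disjoint balls $B(y_j,t)$ with $t\asymp r$. Some linear combination $e$ of the functions $\eta_t(\cdot-y_j)$ is therefore a unit error. Disjointness of the supports and interpolation between integer orders give $\|e\|_{H^s}\le Ct^{-s}\|e\|_2$. Together with $\|e\|_2^2\le\|e\|_{H^{-s}}\|e\|_{H^s}$, this yields $\|e\|_2\le Ct^{-s}$. Hence $\mu_e\{|\omega|>\Lambda/t\}\le C\Lambda^{-2s}\le1/2$ for a large constant $\Lambda$. It follows that

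$$|b(e)|=\int|f_1/f_0-1|\,d\mu_e\ge cr^\gamma .$$

Now let $\gamma<1/2$. Fix $x_0\in\Omega$ and an integer $k>2s$, and put $\rho_0=\rho(x_0)$. A ball $B(x_0,Cr)$ contains a bounded number of design points, which exceeds the dimension of the space of polynomials of degree less than $k$ if $C$ is large. Choose $m=\sum c_x\delta_x$, supported on these points, that annihilates those polynomials and has $\sum c_x^2=1$. Then $|\hat m(\omega)|\le C\min(1,r|\omega|)^k$. With $\hat g=(f_1/f_0-1)\hat m$, integration and (4.8) give

$$\|m\|\le Cr^\nu,\qquad\|g\|\le Cr^{\nu+\gamma},\qquad|K_0*m(x)|\le Cr^{2\nu}(1+|x-x_0|/r)^{2\nu-k}.$$

By the constant sign and (4.13),

$$|(Dm,m)|\ge cq^{2s+\gamma}\|\eta_{q/2}*m\|_2^2\ge cr^{2\nu+\gamma}.$$

Write $PDm=\sum c'_x\delta_x$, so that $(Dm,m)=\sum c'_x\,K_0*m(x)$. Since $\|PDm\|\le\|g\|$, (4.7) and (4.13) give $\sum c_x'^2\le Cr^{2\gamma}$. The points with $\rho(x)\le\rho_0/2$ therefore contribute $O(r^{\gamma+k-d/2})=o(r^{2\nu+\gamma})$ to $(Dm,m)$. Also $\sum_X|K_0*m(x)|^2\le Cr^{4\nu}$. By the Cauchy–Schwarz inequality,

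$$S'=\Big(\sum_{\rho(x)>\rho_0/2}c_x'^2\Big)^{1/2}\ge cr^\gamma .$$

Finally, $PDm=g-\sigma-QDm$, where $\sigma=g-\Pi g$. Convolve with $\eta_t$, where $t\le q/2$, and take $L^2$ norms on $\{\rho>\rho_0/3\}$. We have $\|\eta_t*g\|_2\le Ct^{\gamma-d/2}$, since $2\gamma<d$. Lemma 5 gives $\|\sigma\|_{2,\{\rho>\rho_0/4\}}\le C$. Using (4.7) for the last term, we obtain

$$t^{-d/2}S'\le C\{t^{\gamma-d/2}+t^{-s}r^\nu\|QDP\|\}.$$

Thus $cr^\gamma\le Ct^\gamma+C(r/t)^\nu\|QDP\|$. Taking $t$ to be a small fixed multiple of $r$ gives $\|QDP\|\ge cr^\gamma$. □

## 5. Matérn fields

Let $f_i(\omega)=(\kappa_i^2+|\omega|^2)^{-s}$, with distinct $\kappa_0,\kappa_1>0$. Theorem 3 applies with $\gamma=2$, unless $d=1$ and $\nu=1/2$. Outside that case, quasi-uniform designs of $n$ points have, for large $n$,

$$\bar a_X\asymp\bar b_X\asymp n^{-1/d}. \tag{5.1}$$

The exponent does not depend on the smoothness. The result includes dimensions above four, where the two models are not compatible [Anderes (2010)]. For $d\le2$, Proposition 1 shows that $M-M_X$ also has order $n^{-1/d}$. Theorem 1 of Stein (1990b) thus bounds $\bar b_X$ only by the square root of its true order.

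We now ask how much can be gained by choosing the design.

**THEOREM 4.** *Assume (4.1) and (4.2) with $\gamma>1/2$.*

(i) *For every large $n$ there is a design with at most $n$ points and $r\le Cn^{-1/d}$, for which $\Delta\le Cn^{-1/(d-1)}$ if $d\ge2$ and $\Delta\le Cn^{-2s}$ if $d=1$. For this design,*

$$\bar a_X\le C\{n^{-2\gamma/d}+n^{-1/(d-1)}\}\quad(d\ge2),\qquad \bar a_X\le Cn^{-\min(2\gamma,2s)}\quad(d=1).$$

(ii) *Suppose $d\ge2$, $\partial R$ is $C^\infty$, $f_0$ is Matérn, and $K_1$ is not a constant multiple of $K_0$ on $R-R$. Then there are $c,r_0>0$ such that every design with at most $n$ points and $r\le r_0$ satisfies*

$$\bar a_X\ge cn^{-1/(d-1)}.$$

PROOF. For (i), fix $\theta\in(0,1)$ and a small $\ell>0$. For $j=0,1,\dots$, up to the first $j$ with $2^j\ell\ge\operatorname{diam}R$, take a maximal $2^{j\theta}\ell$-separated subset of $\{x\in R:\rho(x)\le2^j\ell\}$. The $t$-neighborhood of $\partial R$ has volume $O(t)$, so the $j$th set has at most $C2^{j(1-d\theta)}\ell^{1-d}$ points. Let $X$ be the union of these sets and an $n^{-1/d}$-net of $R$ with $O(n)$ points. Then $r_X(t)\le C\ell(1+t/\ell)^\theta$, so

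$$\Delta^{1/2}\le2\ell^{1/2}+C\int_\ell^1(\ell/t)^{s(1-\theta)}t^{-1/2}dt+Cr^s .$$

If $d\ge2$, choose $1/d<\theta<1-1/(2s)$, which is possible because $2s>d$, and take $\ell=n^{-1/(d-1)}$. There are $O(n)$ points, and $\Delta\le C(\ell+r^{2s})\le C\ell$.

If $d=1$, choose $\theta>1-1/(2s)$ and $\ell^{1-\theta}=1/n$. Again there are $O(n)$ points, and $\Delta\le Cn^{-2s}$. In both cases, replace $n$ by a small multiple of $n$ and apply Theorem 1.

For (ii), we use the following case of Theorem 2 of Grubb (2015). Let $\mathcal A$ be a classical elliptic pseudodifferential operator of real type $\mu$ and factorization index $\mu$ relative to the smooth compact region $R$. Suppose $v$ is supported in $R$, $v\in H^m$ for some $m>\mu-1/2$, and the restriction of $\mathcal Av$ to $\Omega$ belongs to $C^\infty(R)$. Then $v\in\mathcal E_\mu$.

For $\mu>-1$, the space $\mathcal E_\mu$ consists of the functions that vanish outside $R$, are smooth in $\Omega$, and near the boundary equal $\rho^\mu$ times an element of $C^\infty(R)$. For lower indices, $\mathcal E_{\mu-1}$ is the span of the images of $\mathcal E_\mu$ under first-order differential operators with smooth coefficients.

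Convolution with the Matérn covariance $K_0$ is such an operator, with $\mu=-s$. Indeed, the homogeneous terms of its symbol are multiples of $|\omega|^{-2s-2j}$, and its principal symbol is a multiple of $(|\omega'|+i\omega_d)^{-s}(|\omega'|-i\omega_d)^{-s}$.

Take $v=T\varphi$ from Lemma 7. On $R$ we have $K_0*v=K_1*\varphi$, which is smooth, so $v\in\mathcal E_{-s}$. With $k=\lfloor s\rfloor$, we can thus write $v=\sum_{|\alpha|\le k}\partial^\alpha w_\alpha$, where $|w_\alpha|\le C\rho^{k-s}1_\Omega$. Since $-1<k-s\le0$, it follows that

$$\sup_x|\eta_t*v(x)|\le Ct^{-s}. \tag{5.2}$$

Let $t=\theta n^{-1/(d-1)}$, where now $\theta$ is a small constant, and let $\Lambda\ge2$ be a large constant. Because $n\ge cr_0^{-d}$, we can make $\Lambda t$ small by decreasing $r_0$. Let $X'$ be the union of $X$ and a maximal $\Lambda t$-separated subset of $R$. Let $U$ be the union of the balls $B(x,t)$, $x\in X'$.

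By Lemmas 4 and 5, the integral of $|\eta_t*v|^2$ over $\{\rho>\Lambda t\}$ is at most $C(\Lambda t)^{1-2s}$. At most $n+C(\Lambda t)^{1-d}$ of the balls meet $\{\rho\le\Lambda t\}$. Hence (5.2) gives

$$\int_U|\eta_t*v|^2\le C(\Lambda^{1-2s}+\Lambda^{1-d}+\theta^{d-1})\,t^{1-2s}.$$

Fix $\Lambda$ and $\theta$ so that this is at most half of $\|\eta_t*v\|_2^2$, as (4.11) permits. For every $m\in N_{X'}$, the function $\eta_t*m$ vanishes outside $U$. By (4.7), the projection $Q'$ associated with $X'$ therefore satisfies $\|Q'v\|\ge ct^{1/2}$.

The fill distance of $X'$ is at most $\Lambda t$. So (4.4) and (4.6) give $\|DQ'\|\le Ct^{1/2}$, since $2\gamma>1$. Using $Q'=Q'Q$, and (4.12) for both designs, we obtain

$$\|QDP\|\,\|\varphi\|\ge\|Q'DP\varphi\|\ge\|Q'v\|-\|Q'\varphi\|-\|DQ'\|\,\|Q\varphi\|\ge ct^{1/2}-Ct^s-Ct^{1/2}r^s .$$

For small $r_0$ this is at least $ct^{1/2}/2$, and Lemma 1 completes the proof. □

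Return to the Matérn model with the wrong range, on a smooth region with $d\ge2$. Here $\gamma=2$ and $2/d\ge1/(d-1)$. Theorems 1 and 4 and Lemma 1(iii) show that

$$\inf_{|X|\le n,\ r\le r_0}\bar a_X\ \asymp\ \inf_{|X|\le n,\ r\le r_0}\bar b_X\ \asymp\ n^{-1/(d-1)} .$$

In the plane, therefore, grading the design toward the boundary improves the order $n^{-1/2}$ in (5.1) to $n^{-1}$, and no design that fills the region does better. The upper bound holds on every Lipschitz region, but the lower bound over all designs is proved here only for smooth boundaries.

For $d=1$ and $s=p$, Theorem 4(i) gives $\bar a_X=O(n^{-\min(4,2p)})$ from function values alone. These designs have gaps $O(n^{-1})$, and the bound persists if derivatives are also observed. For such designs and $p\ge2$, it improves the exponent 3 in Proposition 1 of Stein (1990b). This one-dimensional case overlaps with the setting of Stein (1999), and no priority is claimed for the exponent 4 itself.
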